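# Learning Quantum Processes with a Small Hidden Environment, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum device coupled to an unobserved environment has memory, and general tomography of its behavior over $H$ steps takes exponentially many experiments. The usual remedy is to assume that the environment is small. Existing methods for this case are heuristic, or are accurate only on random inputs, or need an observability condition and an optimization oracle. We give an algorithm that learns every process with a closed $D$-dimensional environment in time polynomial in $H$, $D$, the input and output dimensions, and $1/\epsilon$. The error $\epsilon$ is measured in the worst case over all adaptive quantum experiments, and nothing further is assumed about the dynamics. The algorithm treats tomography as an exploration problem. It uses iterative discovery, as do Golowich, Moitra and Rohatgi, with hidden amplitudes in place of hidden probabilities.

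## 1 Introduction

Quantum devices are coupled to spins, defects and cavity modes that the experimenter cannot touch, and these carry information from one operation to the next. Over $H$ steps, such a device is described by a *quantum comb*, also called a quantum strategy or process tensor [GW07, CDP09, PRF+18]. At each step it takes a quantum input, lets it interact with a hidden environment, and returns a quantum output. Combs are quantum counterparts of partially observable Markov decision processes (POMDPs). Learning them is the task of non-Markovian process tomography [WPH+22].

In general this task has cost exponential in $H$, which is a main obstacle to carrying it out [Whi24, LHZ+24]. The most direct restriction that leaves only polynomially many parameters is the following.

**Assumption 1.1.** *The system and its environment evolve jointly by isometries, and the environment has dimension at most $D$ at every step.*

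Here everything that the learner does not get back counts as environment.

Owari, Maruyama, Takui and Kato [OMTK13] showed that a finite environment can in principle be identified through the system, given exact state tomography. Efficient procedures have since been sought in several ways. One can fit a tensor network or a chain of isometries by nonconvex optimization [GMP20, LHZ+24], with no guarantee of success. One can apply matrix product state tomography [CPF+10] to the Choi state, which controls the error only on random inputs. Or one can run optimistic maximum likelihood estimation [LHH+26], which needs an observability condition and is not known to be efficiently implementable. We know of no polynomial-time algorithm with a worst-case guarantee, even for $D=2$.

The difficulty is that some states of the environment may be reached only by one particular adaptive sequence of inputs. A model that is to be trusted for control must be correct on those states too. The learner therefore has to find them, although it never sees the environment. *Does Assumption 1.1 alone make a process learnable in polynomial time, in the worst case over all experiments?*

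**Overview of results.** We show that it does (Theorem 3.1). Our algorithm, SHERPA, returns a process of dimension at most $D$ that no one-episode experiment can distinguish from the true one with advantage above $\epsilon$. It also tolerates a large environment that is only approximately $D$-dimensional, with a tolerance independent of $D$ (Theorem 3.2). This yields an oracle-free algorithm for near-optimal control, and a quasipolynomial-time algorithm for weakly dissipative environments. The learner adapts between episodes and uses a logarithmic number of qubits. Both resources are necessary (Theorem 3.5).

A classical counterpart is the algorithm of Golowich, Moitra and Rohatgi [GMR22] for observable POMDPs. Their idea is that hidden states can be explored without being identified. Linear relations among policies can be read off from observations, so a *barycentric spanner* of the observed statistics gives a set of policies that covers the hidden states. Building the spanner one layer at a time lets errors compound. They instead repeat the construction over all layers, and use truncated models to show that each repetition finds something new.

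We also use iterative discovery and truncated models, but their three classical ingredients all fail here, and each needs a replacement.

- *Observability.* The outputs need not reveal the hidden state. However, running two policies in superposition measures the inner product of the hidden vectors they prepare. This lets us build a spanner of amplitudes.
- *Belief contraction.* A closed environment need not forget its past. However, the learner holds its purification, so planning is a small semidefinite program.
- *One-sided truncation error.* Deleting classical paths can only lower the probability of reaching a state. Amplitudes can cancel, so this is false for us. We use a quantum union bound together with an operator-monotone potential.

## 2 Preliminaries

All Hilbert spaces are finite-dimensional, and may be zero-dimensional. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$ for the trace norm. A *contraction* is a linear map of norm at most $1$. Inner products are conjugate-linear in the first argument. Identity tensor factors are omitted.

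### 2.1 Background on quantum processes

The input space is $X=\mathbb C^A$ and the output space is $Y=\mathbb C^O$. We assume $O\ge\max\{A,2\}$, adding unused output levels if necessary.

A *model* $\mathcal N=(N_1,\dots,N_H)$ is a sequence of contractions
$$N_h:F_{h-1}\otimes X\to F_h\otimes Y,\qquad F_0=\mathbb C .$$
Its *dimension* is $\max_h\dim F_h$. A *process* is a model whose maps are isometries. Every comb is realized by some process [GW07, CDP09]. The unknown process is $\mathcal V=(V_1,\dots,V_H)$, with hidden spaces $E_h$. Assumption 1.1 says that its dimension is at most $D$.

For example, let a $d$-dimensional system and a $d'$-dimensional environment start in any joint mixed state and evolve under any time-dependent Hamiltonian. Suppose the system is accessible at $H$ fixed times. Purifying the initial state and storing the unused first input gives a process of dimension at most $(dd')^2$.

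### 2.2 Policies, strategy distance

A *policy* $\pi$ consists of workspaces $W_h$ and contractions
$$U_h:S_{h-1}\to X\otimes W_h,\qquad S_0=\mathbb C,\quad S_h=Y\otimes W_h .$$
The space $S_h$ is what the learner holds after step $h$. A contraction $U$ is executed as the measurement $\{U,(I-U^\dagger U)^{1/2}\}$, and the second outcome aborts the episode. A policy is *complete* if every $U_h$ is an isometry.

Running $\pi$ in a model $\mathcal N$ produces the vectors
$$\psi_0=1,\qquad u_h=U_h\psi_{h-1},\qquad \psi_h=N_hu_h\in F_h\otimes S_h,$$
all of norm at most $1$. The learner's state is $\rho_h=\operatorname{tr}_{F_h}\psi_h\psi_h^\dagger$. We add superscripts $\pi,\mathcal N$ when needed, and $\psi^\pi_h$ means $\psi_h^{\pi,\mathcal V}$.

Policies are closed under two operations, which act in the same way in every model.

- **Superposition.** Given $\pi,\pi'$ and $t\in[0,1]$, use the workspaces $W_h\oplus W'_h$. Apply $\sqrt t\,U_1\oplus\sqrt{1-t}\,U_1'$ first and $U_h\oplus U'_h$ afterwards. The resulting states are $\sqrt t\,\psi_h^\pi\oplus\sqrt{1-t}\,\psi_h^{\pi'}$.
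- **Completion.** Given $\pi$, set $\tilde W_h=W_h\oplus\tilde S_{h-1}$ recursively. Extend $U_h$ by zero to $\tilde S_{h-1}$, and put $\tilde U_hv=U_hv\oplus\big(|1\rangle\otimes(I-U_h^\dagger U_h)^{1/2}v\big)$. This policy is complete, and the $W_h$-component of its state is $\psi^\pi_h$.

The *strategy distance* between two processes is
$$d(\mathcal V,\mathcal V')=\sup_{\pi,h}\ \tfrac12\big\|\rho_h^{\pi,\mathcal V}-\rho_h^{\pi,\mathcal V'}\big\|_1 .$$
A policy can be completed and can store its state until the end. So the supremum is unchanged if we allow only complete policies and $h=H$. Thus $d$ is half the strategy norm of [CDP08, Gut12].

In each *episode* the process starts afresh, and the learner runs a policy of its choice and then measures. Time counts episodes, quantum gates and classical arithmetic. We treat standard matrix factorizations as exact polynomial-time operations.

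### 2.3 Width

The following quantity measures how far a process is from using only $D$ hidden dimensions.

**Definition 2.1.** The *$D$-width* of $\mathcal V$ is
$$w_D(\mathcal V)=\min_{G_1,\dots,G_H}\ \sup_{\pi,h}\ \|(I-G_h)\psi_h^\pi\|,$$
where $G_h$ ranges over orthogonal projectors on $E_h$ of rank at most $D$.

Under Assumption 1.1 the $D$-width is zero.

## 3 Main result: learning closed processes in polynomial time

Our main guarantee concerns SHERPA (**S**panning a **H**idden **E**nvironment by **R**epeated **P**lanning and **A**ugmentation; Algorithm 2).

**Theorem 3.1.** *Let $\epsilon,\beta\in(0,1)$, and let $\mathcal V$ be a process of dimension at most $D$. With probability at least $1-\beta$, SHERPA outputs a process $\mathcal V^\circ$ of dimension at most $D$ with $d(\mathcal V,\mathcal V^\circ)\le\epsilon$. Its time and number of episodes are $\operatorname{poly}(H,D,O,1/\epsilon,\log(2/\beta))$. It uses $\mathcal O(\log(DO))$ qubits and keeps only classical data between episodes.*

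The same algorithm has a guarantee for arbitrary processes.

**Theorem 3.2.** *Let $\mathcal V$ be a process of any dimension, and run SHERPA with any parameter $D\ge1$. The same time bound holds. With probability at least $1-\beta$, both of the following hold.*

1. *If it outputs a process $\mathcal V^\circ$, then $d(\mathcal V,\mathcal V^\circ)\le\epsilon$. The dimension of $\mathcal V^\circ$ is $\mathcal O(D^2H^2/\epsilon^2)$ and is at most that of $\mathcal V$.*
2. *If $w_D(\mathcal V)\le\epsilon/(25H)$, then it outputs a process.*

*The hypothesis of item 2 holds whenever $\mathcal V$ is within distance $\epsilon^2/(1250H^2)$ of a process of dimension at most $D$.*

Because item 1 is unconditional, $D$ need not be known. One can try $D=1,2,4,\dots$ with summable failure probabilities.

We record two consequences. For known observables $0\preceq\Xi_h\preceq I$ on $Y$, define the *value* of a policy as $\sum_h\langle\psi_h^\pi,\Xi_h\psi_h^\pi\rangle$. If only $\Xi_H$ is nonzero, this is the probability that the last output passes a given test.

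**Corollary 3.3.** *Under Assumption 1.1, a policy whose value is within $\alpha\in(0,1)$ of optimal can be found with probability at least $1-\beta$ in time $\operatorname{poly}(H,D,O,1/\alpha,\log(2/\beta))$.*

**Corollary 3.4.** *Suppose that each step is a quantum channel from $E_{h-1}\otimes X$ to $E_h\otimes Y$, with $\dim E_h\le D$. Suppose that each of these channels has a Kraus operator $L$ with $L^\dagger L\succeq(1-\gamma)I$. Then the resulting comb can be learned to distance $\epsilon$, with probability at least $2/3$, in time $(HDO)^{\mathcal O(\gamma H+\log(2H/\epsilon))}$.*

Three features of our setting cannot be dropped. Call a learner a *$q$-qubit learner* if, whenever it submits an input, it retains only classical data and at most $q$ other qubits.

**Theorem 3.5.** *Consider learning to distance $1/3$ with probability $2/3$, where $A=2$ and $O\le8$.*

1. *If the policies for all episodes are chosen in advance, then $\Omega(2^{H/2})$ episodes are needed. This holds for $D=2$, even if the final states are measured jointly.*
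2. *If the environment keeps one qubit but may discard two qubits per step, then every learner needs $\Omega(2^{H/2})$ episodes.*
3. *A $q$-qubit learner needs $\Omega(2^{k/2})$ episodes when $D=2^{2q+5}$ and $H=k(4q+9)+1$.*

The polynomial in Theorem 3.1 has high degree, and we have not tried to reduce it. We do not know whether the factor $H$ in the tolerance of Theorem 3.2 can be removed.

## 4 Algorithm description

### 4.1 Naming hidden states by probes

The learner has no basis for $E_h$, so it names a hidden vector by an experiment that prepares it. A *probe* at step $h$ is a pair $p=(\pi,w)$, where $w\in S_h$ is a unit vector. Its *hidden vector* is
$$e(p)=(I\otimes\langle w|)\,\psi_h^\pi\in E_h .$$
At step $0$ there is the empty probe, with $w=1$ and $e(p)=1$.

Probes have two useful properties. First, the overlap $\langle e(p),e(q)\rangle$ can be estimated by interference (Lemma 6.1).

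Second, probes can be extended. Let $q=(\pi,w)$ be a probe at step $h-1$, and let $|x\rangle$ and $|y\rangle$ be basis vectors of $X$ and $Y$. The probe $q_{xy}$ follows $\pi$ for $h-1$ steps, then uses $U_h=|x\rangle\langle w|$ with $W_h=\mathbb C$, and ends with the unit vector $|y\rangle$. Thus
$$e(q_{xy})=\langle y|V_h|x\rangle\,e(q).\tag{1}$$

### 4.2 Exploration via spanners

The algorithm keeps a *library* $\mathcal L_h$ of probes at each step. Let $B_h$ be the matrix whose columns are their hidden vectors. The library $\mathcal L_0$ contains only the empty probe, so $B_0=1$.

**Definition 4.1.** The library $\mathcal L_h$ is a *$(c,\epsilon)$-spanner* if for every policy $\pi$ there is $z\in\mathbb C^{\mathcal L_h}\otimes S_h$ with $\|z\|\le c$ and $\|\psi_h^\pi-B_hz\|\le\epsilon$.

In that case, the hidden vector of every probe is within $\epsilon$ of a combination of library vectors with coefficients bounded by $c$. This is an approximate form of the spanners of [AK08, HK16].

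The matrix $B_h$ is unknown. However, by (1), all entries of
$$\Gamma_h=B_h^\dagger B_h\qquad\text{and}\qquad\Theta_h=B_h^\dagger V_hB_{h-1}$$
are overlaps of probes. Algorithm 1 uses them to express $V_h$ on the directions that the libraries represent well. The parameters $\delta,\lambda,\xi,\eta,K$ are set in Section 7.

> **Algorithm 1:** BuildModel$(\mathcal L_1,\dots,\mathcal L_H)$
>
> Set $C_0=1$. For $h=1,\dots,H$:
> 1. Compute estimates $\hat\Gamma_h$ (Hermitian) and $\hat\Theta_h$ with operator-norm error at most $\eta$.
> 2. Let $C_h$ have the columns $\mu^{-1/2}v$, where $(\mu,v)$ ranges over orthonormal eigenpairs of $\hat\Gamma_h$ with $\mu>\lambda$. Let $r_h$ be the number of columns.
> 3. Set $\hat V_h=(1+4\xi)^{-1}C_h^\dagger\hat\Theta_hC_{h-1}$.
>
> Return $\hat{\mathcal V}=(\hat V_1,\dots,\hat V_H)$, with hidden spaces $\mathbb C^{r_h}$.

If the libraries miss a reachable direction, this model loses norm. We measure the loss by the *leak*
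$$\operatorname{Leak}(\mathcal N,\pi)=\sum_{h=1}^H\big(\|u_h\|^2-\|\psi_h\|^2\big)=\sum_{h=1}^H\langle u_h,(I-N_h^\dagger N_h)u_h\rangle .$$
A policy that nearly maximizes the leak can be computed efficiently (Lemma 6.2). This computation plays the role of the linear optimization oracle in the construction of a barycentric spanner.

### 4.3 The full algorithm via iterative discovery

A policy that leaks at step $h$ of the model may behave quite differently in the true process, because amplitude that leaked earlier can return. So, as in [GMR22], we never regard a layer as finished. Each iteration examines the new policy at every step.

> **Algorithm 2:** SHERPA$(D,\epsilon,\beta)$
>
> Start with empty libraries $\mathcal L_1,\dots,\mathcal L_H$. Repeat $K$ times:
> 1. Let $\hat{\mathcal V}=$ BuildModel$(\mathcal L_1,\dots,\mathcal L_H)$. Output *fail* if some $\|\hat V_h\|>1$.
> 2. Use Lemma 6.2 to find a policy $\pi$ that maximizes $\operatorname{Leak}(\hat{\mathcal V},\cdot)$ to within $H\delta^2$.
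> 3. If $\operatorname{Leak}(\hat{\mathcal V},\pi)\le121H\delta^2$, round $\hat{\mathcal V}$ to a process $\mathcal V^\circ$ by Lemma 9.3, output it, and stop.
> 4. Otherwise, do the following for every $h$. Compute a Hermitian estimate $\hat\rho_h$ of $\rho_h^{\pi,\mathcal V}$ with operator-norm error at most $\eta$. For each $w$ among its top $\min\{D,\dim S_h\}$ orthonormal eigenvectors, add $(\pi,w)$ to $\mathcal L_h$.
>
> Output *fail*.

Step 4 again needs only overlaps, since $\langle i|\rho_h^{\pi,\mathcal V}|j\rangle=\langle e(\pi,|j\rangle),e(\pi,|i\rangle)\rangle$. Keeping only $D$ eigenvectors prevents the libraries from growing geometrically.

## 5 Proof outline

Suppose that $w_D(\mathcal V)\le\delta$, and fix projectors $G_h$ attaining the width. Define
$$R_h=\lambda\,(B_hB_h^\dagger+\lambda I)^{-1},\qquad\Phi=\sum_{h=1}^H\operatorname{tr}(G_hR_h).\tag{2}$$
The operator $R_h$ is near $1$ on directions that the library misses and near $0$ on directions that it represents well. So $\Phi\in[0,HD]$ counts the relevant directions that remain unexplored. It appears only in the analysis.

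**Lemma 5.1** (Informal version of Lemmas 10.1 and 10.2). *In each iteration, one of the following holds.*

1. *Every library is a spanner, and the algorithm outputs an $\epsilon$-accurate process.*
2. *The potential $\Phi$ decreases by at least $H\delta^2$.*

The second case can occur at most $D/\delta^2$ times, which gives the theorem. To show that it occurs whenever the leak is large, we argue in two steps.

**(A)** The model $\hat{\mathcal V}$ is close to a *truncated model*, in which the true environment is projected onto a subspace after each step. This holds however poor the libraries are. If a policy leaks in the truncated model, then its true trajectory has weight outside these subspaces, possibly at an earlier step.

**(B)** That weight makes $\langle\psi_h^\pi,R_h\psi_h^\pi\rangle$ large before the update, and step 4 makes it small. The operator $R_h$ only decreases, and $\psi_h^\pi$ lies close to the range of $G_h$. So the decrease shows up in $\operatorname{tr}(G_hR_h)$.

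### 5.1 Organization of the proof

- Section 6 gives the estimation and planning subroutines, and Section 7 sets the parameters.
- Section 8 constructs the truncated model.
- Section 9 compares the models. Together with Section 8, this gives step (A).
- Section 10 carries out step (B) and proves the upper bounds.
- Section 11 proves the lower bounds, and Section 12 discusses related work.

## 6 Additional preliminaries

For vectors $\psi,\phi\in F\otimes S$ of norm at most $1$, writing $\psi\psi^\dagger-\phi\phi^\dagger=(\psi-\phi)\psi^\dagger+\phi(\psi-\phi)^\dagger$ gives
$$\tfrac12\big\|\operatorname{tr}_F\psi\psi^\dagger-\operatorname{tr}_F\phi\phi^\dagger\big\|_1\le\|\psi-\phi\|.\tag{3}$$

### 6.1 Estimating overlaps

The next lemma is a Hadamard test in which only the learner's operations are controlled. The unknown process runs in the same way on both branches.

**Lemma 6.1.** *Consider a matrix with at most $m$ rows and columns, each entry of which is the overlap of two known probes at a common step. It can be estimated to operator-norm error $\eta\in(0,1)$, with probability at least $1-\beta'$, from $\mathcal O(m^4\eta^{-2}\log(2m/\beta'))$ episodes.*

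*Proof.* Let $p=(\pi,w)$ and $q=(\pi',w')$ be probes at step $h$. Run the equal superposition of $\pi$ and $\pi'$ for $h$ steps, which gives $(\psi_h^\pi\oplus\psi_h^{\pi'})/\sqrt2$. For $\omega\in\{1,-i\}$, measure the observable
$$\omega\,|w\oplus0\rangle\langle0\oplus w'|+\bar\omega\,|0\oplus w'\rangle\langle w\oplus0|$$
on the learner's side, and record $0$ if the episode aborts. The outcome lies in $\{-1,0,1\}$ and has mean $\operatorname{Re}(\omega\langle e(p),e(q)\rangle)$.

By Hoeffding's inequality and a union bound, $\mathcal O(m^2\eta^{-2}\log(2m/\beta'))$ episodes per entry give every entry to within $\eta/m$. The operator-norm error is then at most $\eta$. If the matrix is Hermitian, symmetrizing the estimate does not increase this error. ∎

If the learner's spaces have dimension at most $s$, each operation in this experiment dilates to a unitary of dimension $\mathcal O(s)$. It can therefore be compiled on $\mathcal O(\log s)$ qubits with polynomially many gates. Compiling to error a small constant times $\eta/(mH)$ adds a bias that fits within the entrywise tolerance.

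### 6.2 Planning

The following is the standard semidefinite program for interacting with a unitary verifier [KW00, LLNW25]. We include a proof because we need it for contractions, and we need to round an approximate solution to a policy.

**Lemma 6.2.** *Let $\mathcal N$ be a given model of dimension $r$, let $0\preceq M_h\preceq I$ act on $F_{h-1}\otimes X$, and let $\alpha\in(0,1)$. Put $f(\pi)=\sum_h\langle u_h^{\pi,\mathcal N},M_hu_h^{\pi,\mathcal N}\rangle$. In time $\operatorname{poly}(H,r,O,\log(2/\alpha))$ one can compute a policy $\pi$ with $\dim W_h\le rA$ and $f(\pi)\ge\sup f-\alpha$.*

*Proof.* Let $\kappa=\alpha^2/(16H^4r)$. We maximize $\sum_h\operatorname{tr}(M_h\sigma_h)$ over operators $\sigma_h\succeq0$ on $F_{h-1}\otimes X$, subject to
$$\operatorname{tr}_X\sigma_h\preceq\tau_{h-1}+\kappa I,\qquad\text{where }\tau_0=1,\quad\tau_h=\operatorname{tr}_Y(N_h\sigma_hN_h^\dagger).$$
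Every policy gives a feasible point $\sigma_h=\operatorname{tr}_{W_h}u_hu_h^\dagger$, because $U_h$ is a contraction. So the optimum is at least $\sup f$.

Feasible points satisfy $\operatorname{tr}\sigma_h\le1+H\kappa r\le4$. Every point with $0\preceq\sigma_h\preceq(\kappa/A)I$ is feasible. With these outer and inner bounds, the ellipsoid method [GLS88] finds a feasible point within $\kappa$ of optimal in the stated time.

To round it, let $t_h\in F_{h-1}\otimes X\otimes W_h$ purify $\sigma_h$, with $\dim W_h=A\dim F_{h-1}$. Put $z_h=N_ht_h$ and $z_0=1$. View $z_{h-1}$ and $t_h$ as matrices $Z$ and $T$ with rows indexed by $F_{h-1}$. With $\tau'=\tau_{h-1}+\kappa I$, we have $ZZ^\dagger=\tau_{h-1}$ and $TT^\dagger\preceq\tau'$. Hence
$$U_h=\big(Z^\dagger\tau'^{-1/2}\cdot\tau'^{-1/2}T\big)^{\mathsf T}$$
is a contraction.

The vector $t_h-U_hz_{h-1}$ corresponds to the matrix $T-ZU_h^{\mathsf T}=\kappa\tau'^{-1}T$. Its squared norm is at most $\kappa^2\operatorname{tr}\tau'^{-1}\le\kappa r$. By induction, the policy $(U_h)$ satisfies $\|u_h-t_h\|\le h\sqrt{\kappa r}$. Since $\|u_h\|+\|t_h\|\le3$, we conclude that
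$$f(\pi)\ge\sup f-\kappa-3H^2\sqrt{\kappa r}\ge\sup f-\alpha.\qquad∎$$

## 7 Definitions of hyperparameters

We set
$$\delta=\frac{\epsilon}{25H},\qquad\lambda=\frac{\delta^2}{D},\qquad\xi=\frac{\delta^2}{32H},\qquad\eta=\lambda\xi,\qquad K=\Big\lfloor\frac D{\delta^2}\Big\rfloor+1 .$$

Each library has at most $KD$ probes. So the algorithm estimates at most $3HK$ matrices, each with at most $m=KDO^2$ rows and columns. It estimates each one from fresh episodes, using Lemma 6.1 with $\beta'=\beta/(3HK)$.

Let $\mathcal E$ be the event that all these estimates have error at most $\eta$. Then $\Pr(\mathcal E)\ge1-\beta$.

## 8 The truncated model

The following lemma shows that $\hat{\mathcal V}$ is close to an exact compression of the true process. It makes no assumption on the libraries and needs no spectral gap.

**Lemma 8.1.** *On $\mathcal E$, for every call to BuildModel there are isometries $Q_h:\mathbb C^{r_h}\to E_h$, with $Q_0=1$, such that $P_h=Q_hQ_h^\dagger$ and $\bar V_h=Q_h^\dagger V_hQ_{h-1}$ satisfy the following for $h\ge1$.*

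1. *$Q_h=B_hC'_h$ for some matrix $C'_h$ with $\|C'_h\|\le2/\sqrt\lambda$.*
2. *$I-P_h\preceq3R_h$, where $R_h$ is defined in (2).*
3. *$\hat V_h$ is a contraction, and $\|\hat V_h-\bar V_h\|\le8\xi$.*

*Proof.* We drop the index $h$ where possible. By construction, $C^\dagger\hat\Gamma C=I$ and $\|C\|^2\le1/\lambda$. Therefore
$$\|(BC)^\dagger(BC)-I\|\le\eta/\lambda=\xi .$$
So $BC$ is injective, and its singular values lie in $[1-\xi,1+\xi]$. Let $Q=BC\,|BC|^{-1}$ be its polar isometry. Then $\|BC-Q\|\le\xi$, and item 1 holds with $C'=C|BC|^{-1}$.

For item 2, let $\Pi$ be the projector onto the range of $C$. Then $(I-P)B\Pi=0$, so
$$\|(I-P)B\|^2\le\|B(I-\Pi)\|^2=\|(I-\Pi)\Gamma(I-\Pi)\|\le\lambda+\eta\le2\lambda .$$
Since $R^{-1}=I+BB^\dagger/\lambda$, it follows that
$$\|(I-P)R^{-1/2}\|^2=\|(I-P)R^{-1}(I-P)\|\le3 .$$
Hence $R^{-1/2}(I-P)R^{-1/2}\preceq3I$, which is item 2.

For item 3, note that
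$$C_h^\dagger\Theta_hC_{h-1}=(B_hC_h)^\dagger V_h(B_{h-1}C_{h-1})$$
is within $\xi(1+\xi)+\xi\le3\xi$ of $\bar V_h$. Replacing $\Theta_h$ by $\hat\Theta_h$ changes it by at most $\eta/\lambda=\xi$. This also holds for $h=1$, because $\|C_0\|^2=1\le1/\lambda$. As $\bar V_h$ is a contraction, dividing by $1+4\xi$ gives a contraction and causes a further change of at most $4\xi$. ∎

We call $\bar{\mathcal V}=(\bar V_1,\dots,\bar V_H)$ the *truncated model*. The lemma also shows that $r_h\le\dim E_h$.

## 9 Comparison inequalities

We now compare the four models $\mathcal V$, $\bar{\mathcal V}$, $\hat{\mathcal V}$ and $\mathcal V^\circ$ in turn.

The first lemma has two directions. A small leak makes the truncation accurate. A large leak forces the *true* trajectory out of the known subspaces. The second direction is Gao's quantum union bound [Gao15, OV22] with contractions interleaved, and we give a direct proof.

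**Lemma 9.1.** *For every policy $\pi$ and every step $h$,*
$$\big\|\psi_h^\pi-Q_h\psi_h^{\pi,\bar{\mathcal V}}\big\|\le\sqrt{H\operatorname{Leak}(\bar{\mathcal V},\pi)} .$$
*Moreover,*
$$\operatorname{Leak}(\bar{\mathcal V},\pi)\le4\sum_{h=1}^H\|(I-P_h)\psi_h^\pi\|^2 .$$

*Proof.* Write $\psi_h=\psi_h^\pi$ and $\bar\psi_h=Q_h\psi_h^{\pi,\bar{\mathcal V}}$. Put $v_h=V_hU_h\bar\psi_{h-1}$, so that $\bar\psi_h=P_hv_h$. Define
$$a_h=\|(I-P_h)\psi_h\|,\qquad b_h=\|(I-P_h)v_h\|,\qquad c_h=\|(I-P_h)(\psi_h-v_h)\|,$$
and let $g_h=\|\psi_h-\bar\psi_h\|$, so that $g_0=0$. Because $V_h$ is an isometry, $\operatorname{Leak}(\bar{\mathcal V},\pi)=\sum_hb_h^2$. Because $V_hU_h$ is a contraction, $\|\psi_h-v_h\|\le g_{h-1}$.

The triangle inequality gives $g_h\le g_{h-1}+b_h$. The first claim follows by Cauchy–Schwarz.

For the second claim, the decomposition $\psi_h-\bar\psi_h=P_h(\psi_h-v_h)+(I-P_h)\psi_h$ is orthogonal. Hence
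$$g_h^2=\|\psi_h-v_h\|^2-c_h^2+a_h^2\le g_{h-1}^2-c_h^2+a_h^2 .$$
Summing over $h$ gives $\sum_hc_h^2\le\sum_ha_h^2$. Finally $b_h\le a_h+c_h$, so $\sum_hb_h^2\le4\sum_ha_h^2$. ∎

**Lemma 9.2.** *On $\mathcal E$, for every policy $\pi$ and every step $h$,*
$$\big\|\psi_h^{\pi,\hat{\mathcal V}}-\psi_h^{\pi,\bar{\mathcal V}}\big\|\le\delta^2/4,\qquad\big|\operatorname{Leak}(\hat{\mathcal V},\pi)-\operatorname{Leak}(\bar{\mathcal V},\pi)\big|\le H\delta^2 .$$

*Proof.* All the maps involved are contractions. By Lemma 8.1 and induction, the vectors $u_h$ and $\psi_h$ in the two models differ by at most $8\xi h\le\delta^2/4$. So each of the $2H$ squared norms in the definition of the leak changes by at most $\delta^2/2$. ∎

**Lemma 9.3.** *From a model $\mathcal N$ of dimension $r$, one can compute a process $\mathcal N^\circ$ with hidden spaces $\mathbb C^r\supseteq F_h$ for $h\ge1$, such that for all $\pi$ and $h$,*
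$$\big\|\psi_h^{\pi,\mathcal N^\circ}-\psi_h^{\pi,\mathcal N}\big\|\le\sqrt{H\operatorname{Leak}(\mathcal N,\pi)} .$$

*Proof.* Enlarge $F_1,\dots,F_H$ to $\mathbb C^r$ and extend the maps by zero. This changes neither the states nor the leak. Since $A\le O$, the domain of $N_h$ now has dimension at most that of its codomain. So there is a polar decomposition $N_h=N_h^\circ|N_h|$ in which $N_h^\circ$ is an isometry.

For $s\in[0,1]$ we have $(1-s)^2\le1-s^2$. With $u_h=u_h^{\pi,\mathcal N}$, this gives
$$\|(N_h^\circ-N_h)u_h\|^2=\langle u_h,(I-|N_h|)^2u_h\rangle\le\langle u_h,(I-N_h^\dagger N_h)u_h\rangle .$$
At step $h$, the distance between the two trajectories grows by at most $\|(N_h^\circ-N_h)u_h\|$. Sum over the steps and apply Cauchy–Schwarz. ∎

## 10 Analysis of SHERPA

We first show that the stopping rule certifies the output, whatever the true dimension may be.

**Lemma 10.1.** *On $\mathcal E$, suppose that the algorithm stops in step 3. Then every library is a $(2/\sqrt\lambda,\,12H\delta)$-spanner, and $d(\mathcal V,\mathcal V^\circ)\le\epsilon$.*

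*Proof.* By steps 2 and 3, every policy $\pi'$ has $\operatorname{Leak}(\hat{\mathcal V},\pi')\le122H\delta^2$. By Lemma 9.2, it has $\operatorname{Leak}(\bar{\mathcal V},\pi')\le123H\delta^2$. Lemmas 9.1, 9.2 and 9.3 then give
$$\big\|\psi_h^{\pi'}-Q_h\psi_h^{\pi',\bar{\mathcal V}}\big\|\le12H\delta,\qquad\big\|\psi_h^{\pi',\bar{\mathcal V}}-\psi_h^{\pi',\hat{\mathcal V}}\big\|\le H\delta,\qquad\big\|\psi_h^{\pi',\hat{\mathcal V}}-\psi_h^{\pi',\mathcal V^\circ}\big\|\le12H\delta .$$
The first bound, with item 1 of Lemma 8.1, is the spanner property. Applying the isometry $Q_h$ to the hidden space does not change the learner's state. So (3) and the triangle inequality give $d(\mathcal V,\mathcal V^\circ)\le25H\delta=\epsilon$. ∎

The next lemma is the main step. No dimension factor multiplies the width in its proof, which is why the tolerance in Theorem 3.2 is independent of $D$.

**Lemma 10.2** (Progress lemma). *Suppose that $w_D(\mathcal V)\le\delta$ and that $\mathcal E$ holds. Then every execution of step 4 decreases $\Phi$ by at least $H\delta^2$.*

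*Proof.* Let $\pi$ be the policy from step 2, and put $a_h=\|(I-P_h)\psi_h^\pi\|$. The algorithm did not stop, so Lemma 9.2 gives $\operatorname{Leak}(\bar{\mathcal V},\pi)\ge120H\delta^2$. By Lemma 9.1,
$$\sum_{h=1}^Ha_h^2\ge30H\delta^2.\tag{4}$$

Fix $h$, and write $\psi=\psi_h^\pi$, $\rho=\rho_h^{\pi,\mathcal V}$ and $G=G_h$. Let $R$ and $R'$ be the operator $R_h$ before and after the update. By item 2 of Lemma 8.1,
$$\langle\psi,R\psi\rangle\ge a_h^2/3.\tag{5}$$

*The new probes capture most of $\psi$.* Let $D'=\min\{D,\dim S_h\}$, and let $\Pi$ be the projector on $S_h$ onto the $D'$ chosen eigenvectors. The vector $G\psi$ has Schmidt rank at most $D'$. So some projector $\Pi^*$ on $S_h$ of rank $D'$ fixes it, and
$$\|(I-\Pi^*)\psi\|=\|(I-\Pi^*)(I-G)\psi\|\le\delta .$$
The projector $\Pi$ maximizes $\operatorname{tr}(\Pi\hat\rho_h)$ among projectors of rank $D'$. Hence $\operatorname{tr}(\Pi\rho)\ge\operatorname{tr}(\Pi^*\rho)-2D\eta$, and
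$$\|(I-\Pi)\psi\|^2\le\delta^2+2D\eta\le2\delta^2.\tag{6}$$

*After the update, $\psi$ is well covered.* Let $T$ be the matrix whose columns are the new hidden vectors. Then $TT^\dagger=\operatorname{tr}_{S_h}(\Pi\psi\psi^\dagger\Pi)$, and the update adds $TT^\dagger$ to $B_hB_h^\dagger$. Inversion reverses the order on positive definite operators, so
$$R'\preceq R\preceq I\qquad\text{and}\qquad R'\preceq\lambda(TT^\dagger+\lambda I)^{-1}.$$
As $T$ has rank at most $D$,
$$\|R'^{1/2}\Pi\psi\|^2=\operatorname{tr}(R'TT^\dagger)\le\lambda D=\delta^2 .$$
Together with (6), this gives
$$\langle\psi,R'\psi\rangle\le(1+\sqrt2)^2\delta^2\le6\delta^2.\tag{7}$$

*The decrease is visible in the range of $G$.* Let $Z=R-R'$, so that $0\preceq Z\preceq I$. Then
$$\langle\psi,Z\psi\rangle\le2\|Z^{1/2}G\psi\|^2+2\|Z^{1/2}(I-G)\psi\|^2\le2\operatorname{tr}(GZ)+2\delta^2,$$
where we used $\|\psi\|\le1$ and $\|GZG\|\le\operatorname{tr}(GZ)$. By (5) and (7), the left side is at least $a_h^2/3-6\delta^2$. Therefore
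$$\operatorname{tr}(GZ)\ge a_h^2/6-4\delta^2 .$$
Summing over $h$ and using (4), the potential decreases by at least $5H\delta^2-4H\delta^2=H\delta^2$. ∎

It remains to relate width to strategy distance. We use the minimax argument behind Uhlmann's theorem for strategies [GRS18].

**Lemma 10.3.** *If the process $\mathcal V'$ has dimension at most $D$ and $d(\mathcal V,\mathcal V')\le\Delta\le1$, then $w_D(\mathcal V)\le\sqrt{2\Delta}$.*

*Proof.* Fix $h$. For a complete policy $\pi$, write $\psi=\psi_h^{\pi,\mathcal V}$ and $\psi'=\psi_h^{\pi,\mathcal V'}$. Let $M^\pi=\operatorname{tr}_{S_h}\psi'\psi^\dagger$, which maps $E_h$ to $E'_h$.

By Uhlmann's theorem, $\|M^\pi\|_1$ is the root fidelity of the learner's two states. By the Fuchs–van de Graaf inequality, it is at least $1-\Delta$. Thus
$$\max_J\operatorname{Re}\operatorname{tr}(JM^\pi)\ge1-\Delta,$$
where $J$ ranges over contractions from $E'_h$ to $E_h$.

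By superposition, the matrices $M^\pi$ form a convex set, and this set is bounded. Apply the minimax theorem to its closure. We obtain a single contraction $J$ with $\operatorname{Re}\langle\psi,J\psi'\rangle\ge1-\Delta$ for every complete $\pi$.

Let $G_h$ project onto the range of $J$. It has rank at most $D$, and $\|G_h\psi\|\ge1-\Delta$. So $\|(I-G_h)\psi\|^2\le2\Delta$. By completion, the same bound holds for all policies. ∎

**Proof of Theorems 3.1 and 3.2.** Work on the event $\mathcal E$. By Lemma 8.1, step 1 never fails, and $r_h\le\min\{\dim E_h,KD\}$. Together with Lemma 10.1, this proves item 1 of Theorem 3.2.

Now suppose that $w_D(\mathcal V)\le\delta$. The potential starts at no more than $HD$ and stays nonnegative. By Lemma 10.2, step 4 runs at most $D/\delta^2<K$ times. So the algorithm stops in step 3, which proves item 2. The last sentence of Theorem 3.2 follows from Lemma 10.3.

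The number of episodes is $\mathcal O(HKm^4\eta^{-2}\log(HKm/\beta))$. The remaining work consists of $K$ calls to Lemma 6.2, polynomial-size matrix computations, and polynomial-size circuits. So the running time is as claimed.

Under Assumption 1.1 the width is zero and $r_h\le D$. Every policy that is executed then has workspaces of dimension at most $2DA$, so $\mathcal O(\log(DO))$ qubits suffice. ∎

**Proof of Corollary 3.3.** Run SHERPA with $\epsilon=\alpha/(6H)$. The values of any policy in $\mathcal V$ and $\mathcal V^\circ$ differ by at most $2H\epsilon=\alpha/3$. Apply Lemma 6.2 to $\mathcal V^\circ$, with $M_h=(V_h^\circ)^\dagger\Xi_hV_h^\circ$ and accuracy $\alpha/3$. The total loss is at most $\alpha$. ∎

**Proof of Corollary 3.4.** Each channel can be written using $L$ and at most $D^2O^2$ other Kraus operators. Dilate it to an isometry that records the Kraus index in a fresh hidden register, with index $0$ for $L$. These registers are never touched again, so we may regard them as measured.

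Under any complete policy, and given any earlier record, the next index is nonzero with probability at most $\gamma$. Let $k=\lceil2e\gamma H+2\log_2(1/\delta)\rceil$. The probability of at least $k$ nonzero indices is at most
$$\binom Hk\gamma^k\le(e\gamma H/k)^k\le2^{-k}\le\delta^2 .$$
The records with fewer than $k$ nonzero indices, together with $E_h$, span a space of dimension at most $\tilde D=D(1+HD^2O^2)^k$. So the dilated process has $\tilde D$-width at most $\delta$, and Theorem 3.2 applies. ∎

## 11 Lower bounds

**Proof of Theorem 3.5.** All three constructions are variants of the combination lock [KAL16]. The environment holds a flag bit $f$, initially $1$. For a secret bit $c$, the last step is
$$|f\rangle|x\rangle\mapsto|f\rangle\,|f\wedge c,\,x\rangle .$$
In each construction, some policy keeps $f=1$ with certainty. So the processes with $c=0$ and $c=1$ are at distance $1$. A successful learner's output distributions in these two cases must then be at total variation distance at least $1/3$.

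Suppose that the learner uses $n$ episodes. Let $p_j$ be the probability, when $c=0$, that episode $j$ ends with $f=1$. Purify the learner, and change $c$ from $0$ to $1$ in one episode at a time, starting from the last. The change in episode $j$ moves the state vector by $\sqrt{2p_j}$. By (3),
$$\sum_{j=1}^n\sqrt{2p_j}\ge1/3.\tag{8}$$

*Item 1.* Choose a uniformly random key $s\in\{0,1\}^{H-1}$. For $h<H$, let step $h$ be the isometry
$$|f\rangle|x\rangle\mapsto|f\wedge[x=s_h]\rangle\,|f,x\rangle .$$
Fix a policy independently of $s$. The $f=1$ component entering step $h$ depends only on $s_1,\dots,s_{h-1}$. Averaging over $s_h$ therefore halves its squared norm. Hence $\mathbb E_s\,p_j\le2^{1-H}$. Averaging (8) over $s$ and using Jensen's inequality gives $n\ge2^{H/2}/6$.

*Item 2.* Use the same lock, but for $h<H$ discard $|f,x\rangle$ and return a fixed state. When $c=0$, the learner's view is independent of $s$. So is the joint distribution of the discarded inputs in the computational basis. Again $\mathbb E_s\,p_j\le2^{1-H}$, and the same bound follows.

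*Item 3.* Let $\ell=q+2$. The process consists of $k$ blocks of $4\ell+1$ steps, followed by the last step. Inputs that are not stored are returned as part of the output. Each block proceeds as follows.

1. For $\ell$ steps, create an EPR pair, keep one half, and output the other.
2. For $\ell$ steps, store the input qubit.
3. In one step, coherently test whether the $2\ell$ stored qubits form $\ell$ EPR pairs. If the result is $t$, output $|f,t\rangle$ and replace $f$ by $f\wedge t$.
4. For $2\ell$ steps, output the stored qubits.

This process has dimension $2^{2\ell+1}$. A policy that returns the qubits it received passes every test.

Now consider a $q$-qubit learner. On the branch where all earlier tests passed, the environment begins the block in the state $|f=1\rangle$ and holds nothing else. The learner implements a channel from the $\ell$ qubits it receives to the $\ell$ qubits it returns. This channel factors through classical data and $q+1$ qubits, counting the first qubit returned. So it has Kraus operators $L_i$ of rank at most $2^{q+1}$. The test passes with probability
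$$4^{-\ell}\sum_i|\operatorname{tr}L_i|^2\le4^{-\ell}\,2^{q+1}\sum_i\operatorname{tr}L_i^\dagger L_i=2^{q+1-\ell}=\tfrac12 .$$
Thus $p_j\le2^{-k}$, and (8) gives $n=\Omega(2^{k/2})$. ∎

## 12 Additional related work

**Learning processes with memory.** Burgarth and Yuasa [BY12] characterize what can be identified about a controlled quantum system. Owari et al. [OMTK13] are closest to us in spirit: they entangle a finite environment with ancillas and then identify a time-independent Hamiltonian, up to equivalence. We learn input–output behavior, allow time dependence, and bound the cost.

Li et al. [LHZ+24] fit the isometries one step at a time. Their method requires earlier experiments that leave the memory in linearly independent states. Our libraries supply a quantitative form of that requirement.

Lumbreras et al. [LHH+26] prove regret bounds for a classical agent facing a dissipative quantum memory, under an undercompleteness condition. Their model is incomparable with ours, and their bounds are statistical. Raza et al. [RCEK24] give mistake bounds for multi-time processes when tests and their acceptance probabilities are supplied to the learner, so no exploration is involved. Liu et al. [LYW+26] bound the memory dimension by a rank argument. Zonnios and Binder [ZB26] study discrimination of processes with bounded coherent memory, the resource in item 3 of Theorem 3.5.

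**State and channel tomography.** Optimal channel tomography [CGO+26] is polynomial in the total input and output dimensions, which here are $A^H$ and $O^H$. A short circuit does not by itself help in worst-case distance [ZLK+24]. Item 1 of Theorem 3.5 shows that no method based only on copies of the Choi state can achieve Theorem 3.1.

**Exploration.** The iterative discovery loop and the analysis by a progress lemma for truncated models come from [GMR22], and our libraries resemble the spanners used there to cover hidden states. Planning to escape a known region goes back to Kearns and Singh [KS02]. Thresholding a measured Gram matrix is standard in quantum subspace methods [ELN22], and (2) is a relative of the ridge potentials used in linear bandits. Our contribution is to make these tools work for the hidden amplitudes of an interactive process, with neither observability nor forgetting.
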